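# Routine Bandits without Separation: The Price of Learning the Routine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit, a learner plays $H$ periods of $T$ steps, each on an unlabelled $K$-armed Gaussian bandit. The known optimality guarantee requires a fixed finite set of instances that differ on every arm. We remove both requirements and compare the learner with the best single-period policy chosen with full knowledge of the instances and their frequencies. When each best arm leads by a fixed gap, we show that the worst-case price of lacking this knowledge is, to first order, $c^\star\log_+(T/H^{2/3})$ per period, where $c^\star$ is the Lai–Robbins constant. About $T^{3/2}$ periods are therefore necessary and sufficient to learn an arbitrary routine, for every fixed number of arms. Without any gap, we determine up to logarithmic factors, for all $H$, the minimax regret in excess of $1+\varepsilon$ times the benchmark. For large $H$ it is $H^{1/2}T^{3/4}$, again for every fixed $K$.

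**Keywords:** Multi-armed bandits · Transfer learning · Empirical Bayes

## 1 Introduction

A learner that starts a stochastic bandit from scratch pays a regret of about $c^\star\log T$ over $T$ steps, where $c^\star$ depends on the instance [12,5]. A recommender system that serves a stream of anonymous users would like to pay less by drawing on earlier sessions.

Saber, Saci, Maillard and Durand [21] formalized this as the *routine bandit* problem. Their strategy `KLUCB-RB` recognizes a returning instance from its rewards and asymptotically pays $c^\star\log T$ only once per instance. The guarantee concerns a fixed routine in which any two instances differ on every arm. Their experiments show that with close instances, `KLUCB-RB` can do worse than restarting `KLUCB`. This leaves the basic question open: *for an arbitrary population of users, how much are $H$ anonymous periods worth?*

The answer comes from the recognition mechanism of [21]. Playing the best arm reveals its mean to precision $T^{-1/2}$ at no cost, so a learner can tell apart about $\sqrt T$ *fingerprints* for free. Without separation, each fingerprint may be shared by an *impostor* whose best arm is different, and one missed impostor costs order $T$. This suggests a total learning cost of $T^{3/2}$. With fewer than $T^{3/2}$ periods, one can afford to learn the best policy only up to horizon $H^{2/3}$, and the remaining confidence must be bought at the Lai–Robbins price. We prove that this picture is correct, including the constant.

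**Outline and contributions** Section 2 defines the benchmark and states two lower bounds. Section 3 presents the log-barrier strategy `LB-RB` and its guarantees. Section 4 outlines the analysis, and the appendices contain the complete proofs. The contributions are 1) an oracle inequality for every sequence of instances (Theorem 1), 2) the exact first-order price $c^\star\log_+(T/H^{2/3})$, attained with no first-order negative transfer (Proposition 1 and Theorem 2), and 3) the minimax price when gaps are arbitrary (Corollary 1).

## 2 The Unseparated Routine Bandit Setting

There are $K\ge2$ arms. An *instance* is a vector $\mu\in[0,1]^K$, and arm $a$ yields rewards with law $\mathcal N(\mu_a,1)$. We write
$$\mu^\star=\max_a\mu_a,\qquad \Delta_a=\mu^\star-\mu_a,\qquad c^\star(\mu)=\sum_{a:\Delta_a>0}\frac2{\Delta_a}.$$
A *routine* is a sequence $\nu=(\mu^1,\dots,\mu^H)$ fixed in advance. In period $h$ the learner plays $T$ steps on $\mu^h$ and observes only its rewards. Its total expected regret is $R(\nu,T)$.

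A *policy* $\pi$ is a possibly randomized rule for one period, and $r_T(\pi,\mu)$ is its expected regret. A *strategy* may also use earlier periods. Our benchmark is
$$V(\nu,T)=\inf_\pi\sum_{h=1}^H r_T(\pi,\mu^h).\tag{1}$$
This oracle knows all the instances and their frequencies, but not which one it currently faces. It is at least as good as any single-period algorithm tuned in hindsight to the structure of the routine, whether finite, linear, sparse or otherwise.

**Related works** The closest work is [21]. Its finite-time bound contains a term of order $\gamma^{-2}$ per period, where $\gamma$ is the separation. Sequential transfer [8] assumes a known number of linearly independent instances. Episodic latent bandits [11] need no separation, but the sample bound is exponential in the smaller of $T$ and the number of instances. Other works assume a small set of optimal arms [2], or treat one target bandit with samples from a nearby source [17].

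Benchmark (1) is the bandit version of Robbins' compound decision problem [20]. See [16] for sharp rates in estimation and [1] for estimation from adaptive experiments. Bandit meta-learning has been analyzed for parametric priors [10,3,22] and for tuning within a class of algorithms [9]. For observed training tasks with an $\alpha$-Hölder density in dimension $d$, Rimon et al. [19] obtain an excess regret per task of order $T(\log H/H)^{\alpha/(2\alpha+d)}$. Here tasks are not observed, no density is assumed, and all exploration counts in the regret.

**Assumptions and working conditions** We assume nothing about the number of distinct instances, their distances or their order. For $\Delta\in[0,1]$, let $\mathcal D_\Delta$ be the set of instances whose two largest means differ by at least $\Delta$. Thus $\mathcal D_0=[0,1]^K$. All constants may depend on $K$, and $\log_+=\max\{\log,0\}$.

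*Remark 1 (Random routines).* Let $R(Q,H,T)$ be the expected regret when the instances are drawn independently from a law $Q$, and let $v(Q,T)=\inf_\pi\int r_T(\pi,\mu)\,dQ(\mu)$ be the optimal Bayes regret. Then $\mathbb E\,V(\nu,T)\le Hv(Q,T)$. We prove upper bounds for fixed routines and lower bounds for random ones, so each result holds in both models.

The two lower bounds are proved in Appendix A.

**Proposition 1 (Lower bound with a gap).** *Let $\Delta>0$ and $\mu\in\mathcal D_\Delta$ with $\mu^\star\le1-2\Delta$. For all large $T$, all $H\ge1$ and every strategy, there is a finitely supported law $Q$ on $\mathcal D_\Delta$ with $\int c^\star dQ\le c^\star(\mu)+o(1)$, $v(Q,T)=O(1)$ and*
$$\frac{R(Q,H,T)}H\ \ge\ \sum_{a:\Delta_a>0}\frac{2\Delta_a}{(\Delta_a+2\Delta)^2}\,\log_+\frac T{H^{2/3}}-O(\log\log T).$$
*The implicit constants depend only on $\mu$ and $\Delta$.*

The coefficient of the logarithm tends to $c^\star(\mu)$ as $\Delta\to0$. For arbitrary gaps, define
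$$\Phi_K(H,T)=\min\Big\{H\sqrt T,\ H^{1/2}T^{3/4}+\Psi_K\Big\},\qquad
\Psi_K=\begin{cases}0,&K=2,\\ H^{1/3}T,&K=3,\\ T^{(K+2)/4},&K\ge4.\end{cases}$$

**Proposition 2 (Lower bound without a gap).** *There is $C=C(K)$ such that for all $\lambda\ge1$, $H\ge1$, $T\ge3$ and every strategy, some finitely supported law $Q$ on $[0,1]^K$ satisfies*
$$R(Q,H,T)-\lambda Hv(Q,T)\ \ge\ \frac{\Phi_K(H,T)}{C(\lambda\log(HT))^{C}}.$$

## 3 The `LB-RB` Strategy

The strategy never tries to decide which periods share an instance. It runs a policy under light supervision, summarizes the outcome by a *signature*, and performs online learning on the probabilities with which policies produce signatures.

**Notations** The inputs are an accuracy $\varepsilon\in[1/T,1/8]$, a tolerance $\tau\in(0,\sqrt T]$ and a gap $\Delta\in[0,1]$. Set
$$S=\frac T{\varepsilon\min\{\tau,1\}},\quad L=\log S,\quad n=\lfloor\varepsilon T\rfloor,\quad T_0=T-4n,\quad P=\frac{L^3}{\varepsilon^2},\quad\delta=\frac{\varepsilon^2}{6KL^2}.$$
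Let $m_j=\lceil16L^24^j\rceil$. Let $I$ be the largest $j\ge1$ with $Km_j\le n$, or $0$ if there is none.

A *tape* for an arm is a sequence of independent rewards from it. Two procedures *share* tapes when each reads them from the beginning, and an arm is actually pulled only when an unread entry is needed. Tapes are *accurate* if, for every arm $a$ and every $m\le T$, the average of the first $m$ entries is within $L/\sqrt m$ of $\mu_a$.

A *race* is the following version of successive elimination [6]. Initially $\mathcal A_0$ contains all arms. Level $j\in\{1,\dots,I\}$ averages the first $m_j$ entries of each arm of $\mathcal A_{j-1}$. It calls the largest average $M_j$ and keeps in $\mathcal A_j$ the arms whose average is at least $M_j-2^{-j-1}$. A complete race uses at most $n$ pulls.

**Strategy** A period has three parts.

*(i) Supervised run of a policy $\pi$.* The policy and a race share fresh tapes. At any moment, let $B_a$ be the number of entries of arm $a$ read by $\pi$, let $N_a\ge B_a$ be the number of actual pulls, and let $\widehat\mu_a$ be their average. Let $i$ be the number of completed race levels. Define
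$$\underline\mu=\max\Big\{0,\max_{a:N_a>0}\Big(\widehat\mu_a-\frac L{\sqrt{N_a}}\Big)\Big\},\qquad
\rho=\sum_{a:B_a>0}B_a\Big(\underline\mu-\widehat\mu_a-\frac L{\sqrt{N_a}}\Big)_+,\qquad\xi=\tau+\frac\rho P.$$
The quantity $\rho$ is the part of the regret of $\pi$ that the data certify. Repeatedly apply the first rule whose condition holds:

1. If $\sum_aB_a=T_0$, stop.
2. If $\xi\le2^i$, let $\pi$ take one step.
3. If $\xi\le2^I$ and $|\mathcal A_i|\ge2$, run level $i+1$ of the race.
4. Otherwise, stop.

At the stop, round each $N_a$ down to a power $\overline N_a$ of $1+\delta$, and round $\widehat\mu_a$ down to a multiple $\overline\mu_a$ of $\delta/\sqrt{\overline N_a}$. Both are $0$ for an unpulled arm. The *signature* is $e=(i,\overline N,\overline\mu)$. Its *budget* is $x_e=\tau$ if $i=0$, and $x_e=\max\{\tau,2^i\}$ otherwise.

If $\sum_aB_a<T_0$, continue the race until one arm remains or level $I$ is complete. Then *pad* the run with $T_0-\sum_aB_a$ pulls of a surviving arm. Let $w$ be the empirical law of the $T_0$ arms chosen by $\pi$ and by the padding. The supervised run makes between $T_0$ and $T_0+n$ actual pulls.

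*(ii) Audit.* With probability $\varepsilon$, perform two further steps.

- Start an independent supervised run of $\pi$, with fresh tapes and randomization, and interrupt it after $n$ actual pulls. Let $G_0$ be their average reward.
- Draw $J\in\{0,\dots,I\}$ with $\mathbb P(J\ge j)=q_j:=\min\{1,x_e2^{-j}\}$ for $1\le j\le I$. Run $J$ levels of a race on fresh tapes. Using the values $M_j$ of this race, set
$$G_j=\max\{G_{j-1},M_j-2^{-j}\},\qquad\widehat G=G_0+\sum_{j=1}^J\frac{G_j-G_{j-1}}{q_j}.$$

With or without an audit, between $n$ and $4n$ steps remain. Fill them with arms drawn independently from $w$, and let $Y$ be the average of the last $n$ rewards. Set $Z=T_0(\widehat G-Y)/\varepsilon$ if there was an audit, and $Z=0$ otherwise.

*(iii) Update.* The functions $r_T(\pi,\cdot)$ are uniformly bounded and, by Pinsker's inequality, uniformly Lipschitz. By the Arzelà–Ascoli theorem, there is a finite set $\Pi$ of policies whose regret functions approximate all of them within $\tau$, uniformly on $[0,1]^K$. The size of $\Pi$ plays no role in our bounds.

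Write $\mathbb P_{\pi,\mu}$ for the law of a supervised run. Let $\mathcal E(\mu)$ be the set of signatures that occur together with accurate tapes with positive probability under $\mathbb P_{\pi,\mu}$, for some $\pi\in\Pi$. Let $\mathcal E=\bigcup_{\mu\in\mathcal D_\Delta}\mathcal E(\mu)$. For $e=(i,\overline N,\overline\mu)\in\mathcal E$, define
$$z_e(\pi)=\mathbb P_{\pi,\overline\mu}(e),$$
the probability of the signature $e$ when the true means are $\overline\mu\in\mathbb R^K$. The vector $z(\pi)$ is affine under mixing of policies.

Let $\pi^0$ draw $e\in\mathcal E$ uniformly and follow a policy of $\Pi$ that maximizes $z_e$. Let $\mathcal Z$ be the polytope of vectors $(1-1/S)z(\pi)+z(\pi^0)/S$, where $\pi$ ranges over mixtures of $\Pi$. Its points have positive coordinates, and
$$z_e/z'_e\le S|\mathcal E|\qquad\text{for all }z,z'\in\mathcal Z,\ e\in\mathcal E.\tag{2}$$
For a sufficiently large $C_1=C_1(K)$, put
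$$\eta_e=\Big(\frac\varepsilon L\Big)^{C_1}\frac{x_e}T,\qquad\psi(z)=-\sum_{e\in\mathcal E}\frac{\log z_e}{\eta_e},$$
and let $D_\psi$ be the Bregman divergence of $\psi$.

> **Algorithm 1** `LB-RB`
>
> Let $z^1$ minimize $\psi$ on $\mathcal Z$. For each period $h\ge1$:
>
> 1. Choose a mixture $\pi^h$ of $\Pi$ with $z(\pi^h)=z^h$.
> 2. Perform (i) and (ii) with $\pi^h$, obtaining $e_h$ and $Z_h$.
> 3. If $e_h\notin\mathcal E$ or $\eta_{e_h}|Z_h|>1/2$, set $\widetilde Z_h=0$ and $z^{h+1}=z^h$.
> 4. Otherwise set $\widetilde Z_h=Z_h$ and $z^{h+1}=\arg\min_{z\in\mathcal Z}\{\widetilde Z_hz_{e_h}/z^h_{e_h}+D_\psi(z,z^h)\}$.

Several ingredients are borrowed. Log-barrier mirror descent comes from [7,23] and was used on occupancy measures in [15]. Probing randomly chosen tasks appears in [4]. The estimator $\widehat G$ is a randomly truncated telescoping sum, as in [18].

**Theoretical guarantees** All our upper bounds follow from one inequality.

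**Theorem 1 (Oracle inequality).** *There are $\varepsilon_0,C>0$ depending only on $K$ such that, for $1/T\le\varepsilon\le\varepsilon_0$, all $H\ge1$ and all $\nu\in\mathcal D_\Delta^H$,* `LB-RB` *satisfies*
$$R(\nu,T)\le(1+C\varepsilon)V(\nu,T)+\Big(\frac L\varepsilon\Big)^C\Big(\tau H+\frac{T^{3/2}}\tau+T^{3/2}\max_{1\le y\le\min\{\sqrt T,\,2/\Delta\}}\frac{y^{(K-2)/2}}{\max\{\tau,y\}}\Big).$$

The exact constant is attained by a variant, `LB-RB+`, which knows $H$ and $T$ but not the gap. With $C$ as above, let
$$\tau=(\log T)^{-2C-K},\qquad s=\min\{T,\lfloor\tau^2H^{2/3}\rfloor\}.$$
If $s<\log^2T$, the variant restarts `KLUCB` in every period. Otherwise it plays the first $s$ steps of each period with `LB-RB`, using horizon $s$, tolerance $\tau$, and accuracy and gap both equal to $1/\log T$. It then draws a *leader* uniformly among these $s$ pulls.

For the remaining steps it uses fresh statistics and pulls an arm maximizing $\widehat\mu_a+\sqrt{2f_a/N_a}$, with unpulled arms first. Here $f_a=2\log T$ for the leader and $f_a=\log((T/s)\log T)$ for the other arms. Favouring an arm through its confidence bound is an idea also used in [13].

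**Theorem 2 (Exact price of learning the routine).** *Fix $\Delta>0$. For all large $T$, all $H\ge1$ and all $\nu\in\mathcal D_\Delta^H$,* `LB-RB+` *satisfies both*
$$R(\nu,T)\le V(\nu,T)+\sum_{h=1}^Hc^\star(\mu^h)\log_+\frac T{H^{2/3}}+O\big(H\sqrt{\log T}\big)\tag{3}$$
*and*
$$R(\nu,T)\le\sum_{h=1}^Hc^\star(\mu^h)\log T+O\big(H\sqrt{\log T}\big).\tag{4}$$
*The implicit constants depend only on $K$ and $\Delta$.*

By Proposition 1, neither the constant $c^\star$ nor the exponent $2/3$ in (3) can be improved. Inequality (4) is the guarantee obtained by restarting `KLUCB`, so there is no negative transfer at first order.

**Corollary 1 (Minimax optimality).** *Fix $\varepsilon\in(0,1]$. For all $T\ge T_1(K,\varepsilon)$ and all $H\ge1$, the quantity*
$$\inf_{\text{strategies}}\ \sup_{\nu\in\mathcal D_0^H}\ \big\{R(\nu,T)-(1+\varepsilon)V(\nu,T)\big\}$$
*equals $\Phi_K(H,T)$ up to a factor polylogarithmic in $HT$.*

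**Corollary 2 (Critical number of periods).** *Let $H=\lceil T^\alpha\rceil$ with $\alpha\ge0$, let $T\to\infty$, and set $\kappa=\max\{3/2,(K+2)/4\}$.*

- *If $\alpha>\kappa$, some strategy has $R\le(1+o(1))V+o(H)$ uniformly over all routines. On $\mathcal D_\Delta^H$ with $\Delta>0$ fixed, $\alpha>3/2$ suffices.*
- *If $\alpha<\kappa$, there is $c>0$ such that, for large $T$, every strategy has $R\ge T^c(V+H)$ on some routine.*

## 4 Sketch of Proof

We state the five lemmas behind Theorem 1. Appendix B proves them and combines them. Here and in that appendix, $O(\cdot)$ hides a constant depending only on $K$, and $\widetilde O(\cdot)$ hides a factor $(L/\varepsilon)^{O(1)}$.

Fix a period, its instance $\mu$ and its policy. Let $\Omega$ be the event that the tapes of the supervised run are accurate. Unless stated otherwise, $i$, $B_a$ and $N_a$ denote their values at the stop. Write
$$y=2^i,\qquad x=x_e,\qquad\ell=\sum_aB_a\Delta_a,\qquad\ell'=T_0\sum_aw_a\Delta_a.$$
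Thus $\ell'-\ell$ is the regret of the padding. Since the policy is only interrupted, $\mathbb E_{\pi,\mu}\ell\le r_T(\pi,\mu)$.

Supervision costs a small fraction of the policy's own regret, and it restricts the possible outcomes.

**Lemma 1 (Supervision).** *On $\Omega$:*

*(a) The race and the padding each have regret at most $O(\varepsilon)\ell+\widetilde O(\tau)$, and $x\le2\tau+2\ell/P$.*

*(b) $\ell=\widetilde O(T/y)$ and $\ell'=\widetilde O(T/x)$.*

*(c) At least two arms have $\Delta_a\le2/y$. If $N_a>B_a$, then $N_a=\widetilde O(y^2)$ and $\Delta_a=\widetilde O(N_a^{-1/2})$.*

*(d) There is a real $m$ such that $|\mu_a-m|=\widetilde O(y/B_a+B_a^{-1/2})$ whenever $B_a\ge1$.*

The next lemma is the source of all the exponents. One mean can be resolved finely for free, whereas resolving the others costs regret.

**Lemma 2 (Number of signatures).** *The set $\mathcal E$ contains $\widetilde O(\sqrt T\,y^{(K-2)/2})$ signatures with $2^i=y$, and none unless $y\le\min\{\sqrt T,2/\Delta\}$.*

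Signatures are nearly sufficient statistics. One run can therefore be reweighted to evaluate every other policy.

**Lemma 3 (Factorization).** *For $e\in\mathcal E(\mu)$, there is $f_e(\mu)>0$ such that every policy $\pi$ satisfies*
$$\exp(-\varepsilon^2)\,z_e(\pi)f_e(\mu)\le\mathbb P_{\pi,\mu}(e)\le\exp(\varepsilon^2)\,z_e(\pi)f_e(\mu).$$

The regret itself is not observed, because $\mu^\star$ is unknown. The audit estimates it with a bias that does not depend on the outcome of the run. Such a bias nearly cancels when two policies are compared. Let $\mathcal F$ be generated by the supervised run and its tapes, and let $\overline\ell=\mathbb E\ell$.

**Lemma 4 (Audit).** *There is an event $\Omega'$, with $\mathbb P((\Omega\cap\Omega')^c)=O(T\exp(-L^2/2))$, such that:*

*(a) The expected regret of the period is at most $(1+O(\varepsilon))\overline\ell+\widetilde O(\tau)$.*

*(b) $\mathbb E[Z\mid\mathcal F]=\ell'+b$, where $b$ is deterministic and $|b|\le O(\overline\ell/\varepsilon)+\widetilde O(\tau)$.*

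*(c) $|Z|=\widetilde O(T/x)$ on $\Omega\cap\Omega'$, and $\mathbb E[(x/T)Z^2\,\mathbb I_{\Omega\cap\Omega'}]=\widetilde O(\overline\ell+\tau)$.*

The last lemma is the usual log-barrier inequality, with one learning rate per coordinate. Terms with $e_h\notin\mathcal E$ are read as zero.

**Lemma 5 (Online learning).** *For every $z^\star\in\mathcal Z$,*
$$\sum_{h=1}^H\Big[\widetilde Z_h\Big(1-\frac{z^\star_{e_h}}{z^h_{e_h}}\Big)-\eta_{e_h}\widetilde Z_h^2\Big]\le\log(S|\mathcal E|)\sum_{e\in\mathcal E}\frac1{\eta_e}.$$

## 5 Conclusion

Transfer across anonymous periods needs neither separation nor a bound on the number of instances. With a fixed gap, $H$ periods reduce the worst-case excess over the informed oracle from $c^\star\log T$ to $c^\star\log_+(T/H^{2/3})$ per period. Without a gap, the price is $\Phi_K(H,T)$ up to logarithmic factors.

These results are information-theoretic. We do not give an efficient implementation of `LB-RB`, and the powers of the logarithms grow with $K$. Our bounds are uniform over routines, so the bound of [21] can be smaller on a fixed, well-separated routine. Two questions remain open: whether a practical index strategy attains (3), and what the rate in Corollary 1 becomes when $\varepsilon=0$.

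## References

1. Adusumilli, K., Gu, J., Tao, J.: Empirical Bayes for compound adaptive experiments. arXiv:2609.17158 (2026)
2. Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., Ghavamzadeh, M.: Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001 (2022)
3. Basu, S., Kveton, B., Zaheer, M., Szepesvári, C.: No regrets for learning the prior in bandits. In: NeurIPS (2021)
4. Brunskill, E., Li, L.: The online coupon-collector problem and its application to lifelong reinforcement learning. arXiv:1506.03379 (2015)
5. Cappé, O., Garivier, A., Maillard, O.A., Munos, R., Stoltz, G.: Kullback–Leibler upper confidence bounds for optimal sequential allocation. Annals of Statistics **41**(3), 1516–1541 (2013)
6. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR **7**, 1079–1105 (2006)
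7. Foster, D.J., Li, Z., Lykouris, T., Sridharan, K., Tardos, É.: Learning in games: robustness of fast convergence. In: NIPS (2016)
8. Gheshlaghi Azar, M., Lazaric, A., Brunskill, E.: Sequential transfer in multi-armed bandit with finite set of models. In: NIPS (2013)
9. Hsu, C.W., Kveton, B., Meshi, O., Mladenov, M., Szepesvári, C.: Empirical Bayes regret minimization. arXiv:1904.02664 (2019)
10. Kveton, B., et al.: Meta-Thompson sampling. In: ICML (2021)
11. Kwon, J., Efroni, Y., Caramanis, C., Mannor, S.: Tractable optimality in episodic latent MABs. In: NeurIPS (2022)
12. Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics **6**(1), 4–22 (1985)
13. Lattimore, T.: The Pareto regret frontier for bandits. In: NIPS (2015)
14. Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)
15. Lee, C.W., Luo, H., Wei, C.Y., Zhang, M.: Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In: NeurIPS (2020)
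16. Polyanskiy, Y., Wu, Y.: Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943 (2021)
17. Prevost, A., Mathieu, T., Maillard, O.A.: Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098 (2025)
18. Rhee, C.H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Operations Research **63**(5), 1026–1043 (2015)
19. Rimon, Z., Tamar, A., Adler, G.: Meta reinforcement learning with finite training tasks: a density estimation approach. In: NeurIPS (2022)
20. Robbins, H.: Asymptotically subminimax solutions of compound statistical decision problems. In: Second Berkeley Symposium (1951)
21. Saber, H., Saci, L., Maillard, O.A., Durand, A.: Routine bandits: minimizing regret on recurring problems. In: ECML PKDD (2021)
22. Simchowitz, M., et al.: Bayesian decision-making under misspecified priors with applications to meta-learning. In: NeurIPS (2021)
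23. Wei, C.Y., Luo, H.: More adaptive algorithms for adversarial bandits. In: COLT (2018)

## A Proofs of the Lower Bounds

The standard facts (F1)–(F4) are stated in Appendix D.

### A.1 Proof of Proposition 1

Let arm 1 be optimal for $\mu$. Put $\Lambda=\log T$, $G=\lceil H^{1/3}\rceil$ and $q=G/(H\Lambda^3)\le\Lambda^{-3}$. Take a grid of $G\lceil\Lambda\rceil$ points in $[\mu_1,\mu_1+\Delta]$ with spacing $d=\Delta/(G\lceil\Lambda\rceil)$.

For a grid point $u$, the *regular* instance is $g(u)=(u,\mu_2,\dots,\mu_K)$. For $a\ne1$, the *impostor* $g(u,a)$ is obtained from $g(u)$ by raising coordinate $a$ to $u+\Delta$. All these instances belong to $\mathcal D_\Delta$.

Draw pairs $(u_j,a_j)_{j\le G}$ independently and uniformly. The random law $Q$ produces a uniform regular instance with probability $1-q$, and $g(u_j,a_j)$ with probability $q/G$ for each $j$. Then $\int c^\star dQ\le c^\star(\mu)+2Kq/\Delta$.

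*The oracle.* Pull arm 1 for $m=\min\{T,\lceil8\Lambda/d^2\rceil\}$ steps and round the average to the nearest grid point. If the result is one of the $u_j$, switch to `KLUCB`. Otherwise keep pulling arm 1.

When $m<T$, the rounding is wrong with probability at most $2/T$. A regular instance therefore triggers `KLUCB` with probability at most $1/\Lambda+2/T$, which costs $O(1)$ by (F3). An impostor costs at most $m+O(\Lambda)$. Since $qm=O(G^3/H)=O(1)$, every realization of $Q$ has $v(Q,T)=O(1)$.

*The learner.* Fix a period and condition on the past, including the earlier instances and the indices $j$ that produced them. The strategy now acts as a policy $\pi$. The pairs whose indices have not appeared are still independent and uniform.

Each index has appeared with probability at most $Hq/G=\Lambda^{-3}$. With probability at least $1-2\Lambda^{-3}$, at least half of the indices are thus unseen. On this event, the conditional regret of the period is at least the average over grid points $u$ of
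$$F(u)=(1-q)\,r_T(\pi,g(u))+\frac q{2K}\sum_{a\ne1}r_T(\pi,g(u,a)).$$

If $F(u)\ge c^\star(\mu)\Lambda$, then $F(u)$ already exceeds the claimed bound. Otherwise, let $N_a$ count the pulls of arm $a$ in the period and apply (F4) to the event $\{N_1\le T/2\}$. For each $a\neq1$,
$$\frac{2Kc^\star(\mu)\Lambda}q\ge r_T(\pi,g(u))+r_T(\pi,g(u,a))\ge\frac{T\Delta}4\exp\Big(-\frac{(\Delta_a+2\Delta)^2}2\,\mathbb E_{g(u)}N_a\Big).$$
Since $q\ge H^{-2/3}\Lambda^{-3}$, this gives
$$\mathbb E_{g(u)}N_a\ge\frac{2\log_+(T/H^{2/3})}{(\Delta_a+2\Delta)^2}-O(\log\Lambda).$$
Now use $r_T(\pi,g(u))\ge\sum_a\Delta_a\mathbb E_{g(u)}N_a$. The factors $1-q$ and $1-2\Lambda^{-3}$ cost only $O(1)$. The claimed bound holds on average over $Q$, hence for some $Q$. □

### A.2 Proof of Proposition 2

Fix $x\in[1/(3H),\sqrt T/3]$. Put $\theta=1/(16K\lambda)$ and $\beta=\sqrt{2\log(96K\lambda HT)}$. For $m\ge1$, let $\mathcal G(m)$ be the set of multiples of $2\beta/\sqrt m$ in $[0,1/4]$, and let $\mathcal G(0)=\{0\}$. Then $|\mathcal G(m)|\ge\sqrt{1+m}/(16\beta)$.

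A *cell* is an element $c=(u,u_3,\dots,u_K)$ of $\mathcal G(\lfloor\theta T\rfloor)\times\mathcal G(\lfloor\theta x\rfloor)^{K-2}$. The number of cells satisfies
$$M\ge\frac{\sqrt T\,(1+x)^{(K-2)/2}}{C(\lambda\log(HT))^C}.$$
Give each cell an independent uniform sign $\sigma_c$ and the instance
$$\big(\tfrac12+u,\ \tfrac12+u+\sigma_cx/T,\ u_3,\dots,u_K\big).$$
The law $Q$ picks a uniform cell with probability $p=\min\{1,MT/(8x^2H)\}$. Otherwise it picks the zero vector, on which no policy has regret.

*The oracle.* Pull arm 1 for $\lfloor\theta T\rfloor$ steps and each arm $a\ge3$ for $\lfloor\theta x\rfloor$ steps. Decode the cell by rounding, then play its best arm. By (F1), decoding fails with probability at most $2K\exp(-\beta^2/2)$. Hence
$$v(Q,T)\le p\big(K\theta x+2KT\exp(-\beta^2/2)\big)\le\frac{px}{8\lambda}.$$

*The learner.* Suppose period $h$ uses a cell $c$. Condition on the sequence of cells and on all signs except $\sigma_c$. Let $k$ count the periods up to $h$ that use $c$. By (F4), the laws of the history under the two values of $\sigma_c$ have divergence at most $2kx^2/T$.

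Given that period $h$ uses $c$, we have $\mathbb Ek\le1+Hp/M\le T/(4x^2)$. By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $1/2$. Each pull of the period is therefore suboptimal with probability at least $1/4$, and such a pull costs at least $x/T$. The total expected regret is at least $pHx/4$. For some choice of signs,
$$R(Q,H,T)-\lambda Hv(Q,T)\ge\frac{pHx}8=\frac18\min\Big\{Hx,\frac{MT}{8x}\Big\}.$$

Up to the stated factor, we obtain the following lower bounds:

- $3x=\min\{\sqrt T,T^{3/4}H^{-1/2}\}$ gives $\min\{H\sqrt T,H^{1/2}T^{3/4}\}$.
- For $K=3$, $3x=\min\{\sqrt T,TH^{-2/3}\}$ gives $\min\{H\sqrt T,H^{1/3}T\}$.
- For $K\ge4$, $3x=\sqrt T$ gives $\min\{H\sqrt T,T^{(K+2)/4}\}$.

The largest applicable bound is at least $\Phi_K/2$. □

## B Proof of Theorem 1

We use one convention throughout. Every random variable whose expectation we take has second moment at most $S^{O(1)}$. This follows from $q_j\ge1/S$, inequality (2), Lemma 2 and $|\widetilde Z|\le1/(2\eta_e)$. By the Cauchy–Schwarz inequality, its contribution outside $\Omega$, or outside $\Omega\cap\Omega'$, is at most $S^{O(1)}\exp(-L^2/4)=O(1/S)=O(\tau)$. We may therefore insert or remove the indicators of these events at a cost of $O(\tau)$.

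Let $\pi^\star$ follow the best policy of $\Pi$ for $\nu$ with probability $1-1/S$, and $\pi^0$ otherwise. Then $z^\star=z(\pi^\star)\in\mathcal Z$ and
$$\sum_hr_T(\pi^\star,\mu^h)\le V(\nu,T)+2\tau H.\tag{5}$$

Fix a period $h$, condition on the past and write $\mu=\mu^h$. Let $\omega_e=z_e^\star/z_e^h$ on $\mathcal E$, and $\omega_e=0$ elsewhere. On $\Omega$ we have $e\in\mathcal E(\mu)$ almost surely. By Lemma 4(c), a large enough $C_1$ ensures that $\widetilde Z=Z$ on $\Omega\cap\Omega'$ and
$$\mathbb E[\eta_e\widetilde Z^2]\le\varepsilon\overline\ell+O(\tau).\tag{6}$$
Lemma 4(b) gives
$$\mathbb E[\widetilde Z(1-\omega_e)]=\mathbb E[\ell'\mathbb I_\Omega]-\mathbb E[\ell'\omega_e\mathbb I_\Omega]+b\,\mathbb E[(1-\omega_e)\mathbb I_\Omega]+O(\tau).\tag{7}$$
The first term is at least $\overline\ell-O(\tau)$. For the next two, Lemma 3 shows that for $e\in\mathcal E(\mu)$,
$$\omega_e\,\mathbb P_{\pi^h,\mu}(e)=(1+O(\varepsilon^2))\,\mathbb P_{\pi^\star,\mu}(e).\tag{8}$$

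Let $\ell_e=\sum_a\overline N_a\Delta_a$. By Lemma 1(a), on $\Omega$ and for any policy,
$$\ell'\le(1+O(\varepsilon))\ell_e+\widetilde O(\tau),\qquad\ell_e\le(1+O(\varepsilon))\ell+\widetilde O(\tau).$$
Apply the first inequality under $\pi^h$, then (8), then the second inequality under $\pi^\star$. This yields
$$\mathbb E[\ell'\omega_e\mathbb I_\Omega]\le(1+O(\varepsilon))\,r_T(\pi^\star,\mu)+\widetilde O(\tau).$$
Summing (8) over $\mathcal E(\mu)$ shows that the third term of (7) has absolute value at most $O(\varepsilon^2)|b|+O(\tau)=O(\varepsilon)\overline\ell+\widetilde O(\tau)$. Together with (6), we get
$$\mathbb E\big[\widetilde Z(1-\omega_e)-\eta_e\widetilde Z^2\big]\ge(1-O(\varepsilon))\overline\ell-(1+O(\varepsilon))\,r_T(\pi^\star,\mu)-\widetilde O(\tau).$$

Sum over periods and apply Lemma 5, inequality (5) and Lemma 4(a). For $\varepsilon_0$ small enough,
$$R(\nu,T)\le(1+O(\varepsilon))V(\nu,T)+\widetilde O\Big(\tau H+\sum_{e\in\mathcal E}\frac T{x_e}\Big).$$
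By Lemma 2, level $0$ contributes $\widetilde O(T^{3/2}/\tau)$ to the last sum. Each of the at most $L$ other levels contributes $\widetilde O(T^{3/2}y^{(K-2)/2}/\max\{\tau,y\})$, with $y\le\min\{\sqrt T,2/\Delta\}$. This proves the theorem. □

### B.1 Proof of Lemma 1

The definition of $I$ gives
$$2^I\le\sqrt T,\qquad I\le L,\qquad T4^{-I}=O(L^2/\varepsilon).\tag{9}$$
On accurate tapes, the averages of level $j$ are within $2^{-j}/4$ of their means. By induction, the race never eliminates an optimal arm, and
$$|M_j-\mu^\star|\le2^{-j}/4\quad(j\ge1),\qquad\Delta_a\le2^{-j}\ \text{ for }a\in\mathcal A_j\quad(j\ge0).\tag{10}$$
Hence levels $1,\dots,j$ have total regret $O(L^22^j)$. Also, once $j\ge0$ levels are complete, $0\le\mu^\star-\underline\mu\le2^{-j}$.

(a) At all times $\rho\le\ell$, so $\xi\le\tau+\ell/P$. Level $j$ is run, before or after the stop, only if $\xi$ has exceeded $2^{j-1}$. This gives the bound on $x$, and bounds the regret of the race by $O(L^2)(\tau+\ell/P)$.

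If the padding arm is the only survivor, it is optimal. Otherwise it belongs to $\mathcal A_I$ and the run stopped with $\xi>2^I$. The padding then costs at most $T2^{-I}\le T4^{-I}\xi=O(L^2/\varepsilon)(\tau+\ell/P)$. Substituting $P=L^3/\varepsilon^2$ proves (a).

(b) Assume that $\pi$ took a step, since otherwise $\ell=0$. At any moment with $j$ completed levels, the current counts satisfy
$$\sum_aB_a\Delta_a=\sum_aB_a(\mu^\star-\underline\mu)+\sum_aB_a(\underline\mu-\mu_a)\le T2^{-j}+\rho+2L\sqrt{KT}.$$
Apply this just before the last use of rule 2 or 3. At that moment $j\ge i-1$ and $\rho\le P2^I$. The last operation adds at most $1$ to the left side. Since $y\le\sqrt T$, we obtain $\ell=\widetilde O(T/y)$.

Because rule 2 was used, $\tau\le y$, and so $x\le y$. In all cases $\ell'\le\ell+T2^{-I}=\ell+\widetilde O(\sqrt T)$ and $x\le\sqrt T$. This gives $\ell'=\widetilde O(T/x)$.

(c) The first claim is trivial for $i=0$. For $i\ge1$ it follows from $|\mathcal A_{i-1}|\ge2$ and (10). If $N_a>B_a$, then $N_a=m_j$ for some $j\le i$ with $a\in\mathcal A_{j-1}$. The second claim follows from (10).

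(d) Let $m\in[0,1]$ be the value of $\underline\mu$ just before the last step of $\pi$, and let $B'_a$ be the counts at that moment. Then $\rho\le Py$. If $B_a\ge2$, we have $B'_a\ge B_a/2$, and the definitions of $\underline\mu$ and $\rho$ give
$$-\frac{2L}{\sqrt{B'_a}}\le m-\mu_a\le\frac{Py}{B'_a}+\frac{2L}{\sqrt{B'_a}}.$$
If $B_a=1$, use $|m-\mu_a|\le1$. □

### B.2 Proof of Lemma 2

The restriction on $y$ follows from (9) and Lemma 1(c). Every $e\in\mathcal E$ arises from a run with accurate tapes on some instance $\mu$, and then
$$|\overline\mu_a-\mu_a|\le2L/\sqrt{\overline N_a}\qquad\text{whenever }\overline N_a>0.\tag{11}$$
Thus, if $\mu_a$ is confined to an interval of length $d$, the coordinate $\overline\mu_a$ has $\widetilde O\big(1+d\sqrt{\overline N_a}\big)$ possible values.

Fix $y$. Fix also the vector $\overline N$, the set $\mathcal B=\{a:N_a=B_a\ge1\}$ and a pair $\mathcal P$ of arms with gaps at most $2/y$. There are $\widetilde O(1)$ such choices. Finally, fix an interval of length $1/y$ containing $\mu^\star$, for which there are $y$ choices.

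By Lemma 1(c), each arm outside $\mathcal B$ has $\widetilde O(1)$ possible values of $\overline\mu_a$. If $\mathcal B$ is empty, we are done because $y\le\sqrt T$. Otherwise let $a_0\in\mathcal B$ maximize $\overline N_a$.

- If $a_0\in\mathcal P$, its mean lies in an interval of length $3/y$. This gives $\widetilde O(\sqrt T/y)$ values.
- If $a_0\notin\mathcal P$, Lemma 1(b) confines its mean to an interval of length $\widetilde O(\min\{1,T/(y\overline N_{a_0})\})$. This gives $\widetilde O(\sqrt{T/y})$ values.

Now fix $\overline\mu_{a_0}$. For every other $a\in\mathcal B$, Lemma 1(d) and (11) give $|\mu_a-\overline\mu_{a_0}|=\widetilde O(y/\overline N_a+\overline N_a^{-1/2})$.

- If $a\notin\mathcal P$, there are $\widetilde O\big(1+\min\{\overline N_a^{1/2},\,y\overline N_a^{-1/2}\}\big)=\widetilde O(\sqrt y)$ values.
- If $a\in\mathcal P$, there are $\widetilde O\big(1+\min\{\overline N_a^{1/2}/y,\,y\overline N_a^{-1/2}\}\big)=\widetilde O(1)$ values.

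Up to a factor $\widetilde O(1)$, the total is at most
$$y\cdot\frac{\sqrt T}y\cdot y^{(K-2)/2}\quad\text{if }a_0\in\mathcal P,\qquad y\cdot\sqrt{\frac Ty}\cdot y^{(K-3)/2}\quad\text{if }a_0\notin\mathcal P.$$
Both expressions equal $\sqrt T\,y^{(K-2)/2}$. □

### B.3 Proof of Lemma 3

The signature is determined at a bounded stopping time. At that time,
$$\log\frac{d\mathbb P_{\pi,\mu}}{d\mathbb P_{\pi,\overline\mu}}=\sum_{a:N_a>0}N_a\Big[(\mu_a-\overline\mu_a)(\widehat\mu_a-\overline\mu_a)-\tfrac12(\mu_a-\overline\mu_a)^2\Big].$$
Let $f_e(\mu)=\exp\big(-\frac12\sum_a\overline N_a(\mu_a-\overline\mu_a)^2\big)$. When the signature equals $e$, we have $\overline N_a\le N_a\le(1+\delta)\overline N_a$ and $|\widehat\mu_a-\overline\mu_a|\le\delta/\sqrt{\overline N_a}$. By (11), the log-likelihood ratio then differs from $\log f_e(\mu)$ by at most $K(4L+2L^2)\delta\le\varepsilon^2$. Integrating over this event proves the lemma. □

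### B.4 Proof of Lemma 4

Define all audit variables whether or not the audit takes place. Define $G_1,\dots,G_I$ from the complete audit race. These variables and $G_0$ are independent of $(\mathcal F,J)$.

Write $G_0=\mu^\star-u+\zeta$, where $u\in[0,1]$ is the average gap of the $n$ pulls and $\zeta\sim\mathcal N(0,1/n)$. Given $\mathcal F$, the variable $Y$ has mean $\mu^\star-\ell'/T_0$ and is sub-Gaussian with variance proxy $5/(4n)$.

Let $\sigma=L/\sqrt n$. Let $\Omega'$ be the event that the tapes of the audit race are accurate, $|\zeta|\le\sigma$, and $Y$ is within $2\sigma$ of its conditional mean. The probability bound follows from (F1) and a union bound.

(a) By Lemma 1(a), a supervised run has expected regret
$$\overline r\le(1+O(\varepsilon))\overline\ell+\widetilde O(\tau).$$
The audit occurs with probability $\varepsilon$. Its first step costs $n\mathbb Eu\le\overline r$. Averaged over $J$, its race costs $O(L^2\sum_j2^jq_j)=O(L^3x)=O(\varepsilon^2)\ell+\widetilde O(\tau)$. The final pulls from $w$ cost at most $4n\ell'/T_0=O(\varepsilon)\ell'$ in conditional expectation. Adding these terms proves (a).

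For the other two parts, observe that $\sigma\le2^{-j}/4$ for $1\le j\le I$. On $\Omega'$, (10) gives
$$\mu^\star-\tfrac54\,2^{-j}\le M_j-2^{-j}\le\mu^\star-\sigma,$$
while $G_0\ge\mu^\star-u-\sigma$. Consequently,
$$0\le G_I-G_0\le u,\qquad0\le G_j-G_{j-1}\le3\cdot2^{-j},\qquad|G_I-\mu^\star|\le\sigma+2^{1-I}=\widetilde O(T^{-1/2}).\tag{12}$$

(b) Averaging $\widehat G$ over $J$ gives $G_I$, whatever the budget $x$. Hence $\mathbb E[Z\mid\mathcal F]=\ell'+b$, with
$$b=T_0(\mathbb EG_I-\mu^\star)=T_0\,\mathbb E[G_I-G_0-u].$$
By (12), $|b|\le T_0\mathbb Eu+O(\tau)\le2\overline r/\varepsilon+O(\tau)$.

(c) On $\Omega\cap\Omega'$,
$$T_0(\widehat G-Y)=\ell'+T_0(\widehat G-G_I)+\widetilde O(\sqrt T).$$
Only levels with $q_j<1$ contribute to $\widehat G-G_I$, so (12) gives $|\widehat G-G_I|\le3I/x$. With Lemma 1(b) and $x\le\sqrt T$, we obtain $|Z|=\widetilde O(T/x)$ and
$$\frac xTZ^2\le\widetilde O\big(\ell'+T|\widehat G-G_I|+x\big).$$
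The average of $|\widehat G-G_I|$ over $J$ is at most $2(G_I-G_0)\le2u$. Conclude with $\mathbb Eu\le\overline r/n$ and Lemma 1(a). □

### B.5 Proof of Lemma 5

Consider a period with an update. Write $e=e_h$, $\eta=\eta_e$, $Z=\widetilde Z_h$ and $t=z_e^{h+1}/z_e^h$. The optimality condition for $z^{h+1}$ and the three-point identity give
$$Z\Big(1-\frac{z^\star_e}{z^h_e}\Big)\le D_\psi(z^\star,z^h)-D_\psi(z^\star,z^{h+1})+Z(1-t)-D_\psi(z^{h+1},z^h).$$
We have $D_\psi(z^{h+1},z^h)\ge(t-1-\log t)/\eta$. Maximizing over $t>0$ bounds the last two terms by $(\eta Z-\log(1+\eta Z))/\eta$. This is at most $\eta Z^2$ because $|\eta Z|\le1/2$.

Sum over periods. Since $z^1$ minimizes $\psi$, we have $D_\psi(z^\star,z^1)\le\psi(z^\star)-\psi(z^1)$, and (2) completes the proof. □

## C Proofs of Theorem 2 and the Corollaries

### C.1 Proof of Theorem 2

Constants may now depend on $K$ and $\Delta$. If $s<\log^2T$, then $\log H=O(\log\log T)$, and both claims follow from (F3). Assume $s\ge\log^2T$.

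*The first $s$ steps.* Let $R_s$ be their regret, summed over all periods. By truncating policies and by (F3),
$$V(\nu,s)\le V(\nu,T),\qquad V(\nu,s)\le\sum_hc^\star(\mu^h)\log s+O\big(H\sqrt{\log T}\big).\tag{13}$$
For large $T$, Theorem 1 applies at horizon $s$, with $L/\varepsilon\le2\log^2T$ and $s^{3/2}\le\tau^3H$. Its additive term is at most
$$(2\log^2T)^C\,H\big(\tau+\tau^2+\tau^3(2\log T)^{K/2}\big)=O(H).$$
Also $\varepsilon V(\nu,s)=O(H)$ by (13). Therefore $R_s\le V(\nu,s)+O(H)=O(H\log T)$. If $s=T$, we are done. Otherwise, the expected number of periods with a suboptimal leader is at most
$$\frac{R_s}{s\Delta}=O\Big(\frac{H\log T}s\Big).\tag{14}$$

*The remaining steps.* Let $f=\log((T/s)\log T)\le2\log T$.

Suppose the leader is optimal. By (F1), its index ever falls below $\mu^\star$ with probability at most $T\cdot T^{-2}$. Outside that event, a suboptimal arm is pulled only when its own index is at least $\mu^\star$. By (F2), the expected regret is at most $c^\star(\mu^h)f+O(\sqrt{\log T})$.

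Suppose the leader is suboptimal. The index of the optimal arm ever falls below $\mu^\star-\Delta/2$ with probability at most
$$\sum_{m\ge1}\exp(-f-m\Delta^2/8)\le8\exp(-f)/\Delta^2.$$
Outside that event, (F2) bounds the expected regret by $O(\log T)$. The expected regret is thus $O(\log T+T\exp(-f))=O(s/\log T)$. By (14), such periods contribute $O(H)$ in total.

Combining the two phases gives
$$R(\nu,T)\le V(\nu,s)+\sum_hc^\star(\mu^h)\log\frac Ts+O\big(H\sqrt{\log T}\big).$$
Since $\log(T/s)\le\log_+(T/H^{2/3})+O(\log\log T)$, the two inequalities in (13) yield (3) and (4). □

### C.2 Proof of Corollary 1

The lower bound is Proposition 2 with $\lambda=2$, together with Remark 1.

For the upper bound, if $\Phi_K=H\sqrt T$, restart `MOSS` in each period and use (F3). Otherwise apply Theorem 1 with $\Delta=0$ and accuracy $\min\{\varepsilon_0,\varepsilon/C\}$. The maximum over $y$ in that theorem is at most
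$$1/\tau\quad(K=2),\qquad\tau^{-1/2}\quad(K=3),\qquad T^{(K-4)/4}\quad(K\ge4).$$
Take $\tau=T^{3/4}H^{-1/2}$ when $K\ne3$, and $\tau=\max\{T^{3/4}H^{-1/2},TH^{-2/3}\}$ when $K=3$. These choices satisfy $\tau\le\sqrt T$ because $\Phi_K<H\sqrt T$. They make the last parenthesis in Theorem 1 at most $O(\Phi_K)$, and $L=O(\log(HT))$ for fixed $\varepsilon$. □

### C.3 Proof of Corollary 2

If $\alpha>\kappa$, then $\Phi_K/H$ decays as a power of $T$. Use the same tolerance $\tau$ as above, with accuracy $1/\log T$. For fixed $\Delta>0$, the maximum over $y$ in Theorem 1 is $O(1)$, so $\tau=T^{3/4}H^{-1/2}$ works for all $\alpha>3/2$.

If $\alpha<\kappa$, then $\Phi_K/H$ grows as a power of $T$. Apply Proposition 2 with $\lambda=T^c$ for a small enough $c>0$, and use Remark 1. □

## D Tools from Concentration and Information Theory

**(F1)** A centered sub-Gaussian variable $X$ with variance proxy $v$ satisfies $\mathbb P(X\ge t)\le\exp(-t^2/(2v))$ for $t\ge0$.

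**(F2)** [14, Lemma 8.2] Let $\overline X_m$ be the average of the first $m$ terms of an independent standard Gaussian sequence. For $f,d>0$,
$$\mathbb E\,\#\big\{m\le T:\overline X_m+\sqrt{2f/m}\ge d\big\}\le1+\frac2{d^2}\big(f+\sqrt{\pi f}+1\big).$$

**(F3)** For $\Delta>0$ and $t\ge3$, the regret of `KLUCB` after $t$ steps is at most $c^\star(\mu)\log t+O(\sqrt{\log t})$, uniformly on $\mathcal D_\Delta$ [5, Theorem 1]. The regret of `MOSS` after $T$ steps is at most $39\sqrt{KT}+K$ on $[0,1]^K$ [14, Theorem 9.1].

**(F4)** [14, Chapters 14–15] When one strategy interacts with two unit-variance Gaussian environments, the divergence $\mathrm{KL}(\mathbb P,\mathbb P')$ between the laws of the histories is the $\mathbb P$-expected sum, over pulls, of half the squared difference of the pulled arm's means. For every event $E$, the Pinsker and Bretagnolle–Huber inequalities state that
$$|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2},\qquad\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P,\mathbb P')\big).$$
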